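# NEAR-OPTIMAL DIFFERENTIALLY PRIVATE ALGORITHMS FOR PACKING AND COVERING SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many constraints a differentially private solver must violate in a packing or covering semidefinite program (SDP) in which each constraint is a private record. In dimension $d$, with width $W$ and accuracy $\alpha$, the best previous width-dependent bound is $\widetilde O(\sqrt d\,W^{3/2}/(\alpha^2\epsilon))$. We show that the optimal bound for both problems is

$$\widetilde\Theta\left(\frac1\epsilon\min\left\{\frac{\sqrt d\,W^{3/4}}{\alpha^{3/2}},\ \frac{\sqrt{dW}}{\alpha^{2}},\ \frac d{\alpha^2},\ d^2\right\}\right).$$

We attain it in polynomial time for all $W\le\min\{d,\alpha^2d^2\}$, which is the whole range in which it grows with the width. The algorithm releases logarithmically many noisy sketches of the square root of an entropy-regularized solution.

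## 1 INTRODUCTION

Given positive semidefinite $d\times d$ matrices $A_i$, the covering SDP is

$$\min_{X\succeq0}\{\mathrm{Tr}(X):\langle A_i,X\rangle\ge1\text{ for all }i\},$$

and the packing SDP is

$$\max_{X\succeq0}\{\mathrm{Tr}(X):\langle A_i,X\rangle\le1\text{ for all }i\}.$$

In statistical applications each matrix often describes one person. We therefore work in the constraint-private model of Hsu et al. (2014), where the output must hide the presence of any single constraint. A private solver has to give up some constraints, and the question is how many.

Song et al. (2025) gave an exponential-time algorithm for covering. Anonymous (2026) gave a polynomial-time algorithm for both problems with fewer violations, and asked for the best possible bound. We improve that bound and prove a matching lower bound.

Throughout, $N\ge2$ is a public upper bound on the number of constraints, and $0\preceq A_i\preceq\Lambda_{\max}I$ for a public $\Lambda_{\max}$. The solver receives a public target $V$. As in Anonymous (2026), utility is required when the optimum is attained and

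$$(1-\alpha/20)\,\mathsf{OPT}\le V\le(1+\alpha/20)\,\mathsf{OPT}.\tag{1}$$

Privacy must hold whether or not (1) does. Define the width and the rank parameter by

$$W=\max\{2,\Lambda_{\max}V\},\qquad r=\min\{d,\ \sqrt W/\alpha,\ 1/\alpha^2\}.$$

Under (1) we have $\Lambda_{\max}V\ge19/20$, so the maximum with 2 only affects constants. The notation $\widetilde O$ hides polylogarithmic factors in $N,d,W,1/\alpha,1/\delta,1/\beta$.

**Theorem 1.1.** *Let $0<\epsilon\le1$, $0<\alpha<1$ and $0<\delta,\beta\le1/2$. There is an $(\epsilon,\delta)$-differentially private algorithm, running in time $\widetilde O(\mathrm{poly}(N,d,W))$, with the following guarantee under (1). With probability at least $1-\beta$, its output $X\succeq0$ satisfies*

- *for covering, $\mathrm{Tr}(X)\le(1+\alpha)\mathsf{OPT}$, and $\langle A_i,X\rangle\ge1-\alpha$ with at most $s$ exceptions;*
- *for packing, $\mathrm{Tr}(X)\ge(1-\alpha)\mathsf{OPT}$, and $\langle A_i,X\rangle\le1+\alpha$ with at most $s$ exceptions,*

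*where*

$$s=\widetilde O\left(\frac{\sqrt{rdW}+W}{\alpha\epsilon}\right).$$

The optimal number of exceptions is governed by

$$\Psi=\min\left\{\frac{\sqrt{rdW}}\alpha,\ rd\right\}=\min\left\{\frac{\sqrt d\,W^{3/4}}{\alpha^{3/2}},\ \frac{\sqrt{dW}}{\alpha^{2}},\ \frac d{\alpha^2},\ d^2\right\}.$$

**Theorem 1.2.** *The following hold for each of the two problems.*

*(a) An exponential-time $\epsilon$-differentially private algorithm meets the guarantee of Theorem 1.1 with $s=\widetilde O(rd/\epsilon)$. Hence $s=\widetilde O(\Psi/\epsilon)$ is always attainable with $(\epsilon,\delta)$-privacy.*

*(b) There are universal constants $c,d_0>0$ such that, for $d\ge d_0$, $W\ge2$, $\alpha,\beta\le c$, $\epsilon\le1$ and $\delta\le\epsilon/d$, every $(\epsilon,\delta)$-differentially private algorithm meeting that guarantee has*

$$s+1\ge c\min\left\{N,\ \frac{\Psi}{\epsilon\log N}\right\}.$$

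**Remark 1.1.** The condition $W\le\min\{d,\alpha^2d^2\}$ is equivalent to $W\le\alpha^2rd$. Under it, Theorem 1.1 gives $\widetilde O(\Psi/\epsilon)$. For larger widths $\Psi=\min\{d/\alpha^2,d^2\}$, and we attain this value only in exponential time. We have not optimized the logarithmic factors.

**Comparison with prior work.** The bound of Song et al. (2025) is $\widetilde O(dW^2/(\alpha^2\epsilon))$, and that of Anonymous (2026) is $\widetilde O(\sqrt d\,W^{3/2}/(\alpha^2\epsilon))$. Up to logarithms, Theorem 1.1 is never worse than either. For $W\le\min\{d,\alpha^2d^2\}$ it improves the latter by a factor $\max\{W,\ W^{3/4}/\sqrt\alpha\}$. In particular, at constant accuracy the exponent of the width drops from $3/2$ to the optimal $1/2$.

Chu & Zhang (2026) solve general SDP feasibility in polynomial time with $\widetilde O(d^3/\epsilon)$ violations. In the range above, our bound is at most $\widetilde O(\min\{d/\alpha^2,d^2\}/\epsilon)$. Their algorithm remains preferable to Theorem 1.1 when $W$ or $1/\alpha$ is a sufficiently large power of $d$.

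### 1.1 Our technique

**Perturbing the square root.** We minimize a sum of constraint penalties plus $\lambda$ times a matrix relative entropy. Suppose we add a constraint whose value at the solution is $O(1)$. Then the *square root* of the solution moves by only $\widetilde O(\sqrt W/\lambda)$ in Frobenius norm, whatever the rank of the constraint. We compress the square root to rank $\widetilde O(r)$ by a Lipschitz sketch. It can then be released with error $\widetilde O(\sqrt{rdW}/\lambda)$.

**Localization.** For $\lambda\approx\sqrt{rdW}$ this error is a constant, which is too large. We recenter the regularizer at the released matrix, double $\lambda$, and repeat. Each phase competes against the noiseless sketch from the preceding phase, so the regularization costs form a geometric series.

**Filtering packing constraints.** A violated packing constraint can have value as large as $W$, which spoils the sensitivity bound. We therefore solve a sequence of programs and remove a constraint once a noisy counter shows that its accumulated violation is large. Only the average solution is sketched.

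The difficulty is that one constraint affects when the others are removed. We use the penalty $a\log a$, whose curvature bounds the effect of one constraint on all the other counters together.

**Lower bound.** We build constraints from empirical covariances of a Gaussian regression model. A solution that satisfies most of them must correlate with the hidden regression matrix. It must also have a spread-out spectrum, since otherwise the constraint values fluctuate too much. A fingerprinting argument in dimension $\Theta(rd)$ then applies.

### 1.2 Related Work

**Private linear and conic programming.** Hsu et al. (2014), Song et al. (2025), Ene et al. (2026) and Anonymous (2026) use dense multiplicative weights and compose a private oracle over polynomially many rounds. Chu & Zhang (2026) use a rescaled perceptron. For general SDP constraints, they also prove an $\Omega(d^2/\epsilon)$ lower bound when the ratio of scale to slack is at least of order $d^2$, and they note that the exponential mechanism matches it up to logarithms. Theorem 1.2(b) concerns pure packing and pure covering, and applies already at constant width and accuracy.

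**Origins of the tools.** Perturbing a regularized minimizer is due to Chaudhuri et al. (2011), and localization with growing regularization to Feldman et al. (2020). Alabi et al. (2023) release a stable PSD matrix through Gaussian samples. Our sketch combines Gaussian rank reduction (So et al., 2008) with a smooth version of the head–tail split of Hutch++ (Meyer et al., 2021).

The filter draws on individual privacy budgets (Feldman & Zrnic, 2021) and dyadic counters (Dwork et al., 2010; Chan et al., 2011). Its analysis is in the style of joint differential privacy (Kearns et al., 2014). The last step of the lower bound is the score-attack form (Cai et al., 2023) of fingerprinting (Bun et al., 2014).

## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $x_+=\max\{x,0\}$. Let $\Delta=\{X\succeq0:\mathrm{Tr}X=1\}$.

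We replace $A_i$ by $VA_i$, so that $0\preceq A_i\preceq WI$. Call the instance *admissible* if some $X^*\in\Delta$ has $\langle A_i,X^*\rangle\ge1-\alpha/20$ for all $i$ (covering), or $\langle A_i,X^*\rangle\le1+\alpha/20$ for all $i$ (packing). Condition (1) implies admissibility, and deleting constraints preserves it.

A matrix $X\in\Delta$ *violates* constraint $i$ if $\langle A_i,X\rangle<1-\alpha$ (covering) or $\langle A_i,X\rangle>1+\alpha$ (packing). It suffices to find $X\in\Delta$ with few violations and return $VX$.

For $A\succeq0$, the triangle inequality gives

$$\left|\sqrt{\langle A,YY^\top\rangle}-\sqrt{\langle A,Y'Y'^\top\rangle}\right|\le\|A\|^{1/2}\|Y-Y'\|_F.\tag{2}$$

In particular, if $\|Y-Y'\|_F\le\alpha/(8\sqrt W)$ and $YY^\top$ satisfies a constraint to within $\alpha/2$, then $Y'Y'^\top$ does not violate it.

**Matrix divergences.** Let

$$H(X,P)=\|X^{1/2}-P^{1/2}\|_F,\qquad D(X\|P)=\mathrm{Tr}(X\log X-X\log P-X+P).$$

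The following facts are standard, and part (b) is due to Araki & Yamagami (1981). Proofs are in Appendix A.

**Lemma 2.1.**

*(a) If the curve $(f,g):\mathbb R\to\mathbb R^2$ is $\kappa$-Lipschitz and $M,M'$ are symmetric, then*
$$\|f(M)-f(M')\|_F^2+\|g(M)-g(M')\|_F^2\le\kappa^2\|M-M'\|_F^2.$$

*(b) For matrices of equal shape, $H(YY^\top,Y'Y'^\top)^2\le2\|Y-Y'\|_F^2$.*

*(c) If $0\preceq X\preceq I$ and $P\succeq\tau I$ with $0<\tau\le1$, then*
$$H(X,P)^2\le D(X\|P)\le(2+\log(1/\tau))\,H(X,P)^2.$$

**Gaussian estimates.** Let $M\succeq0$, and let $G$ have $m$ columns and independent $\mathcal N(0,1/m)$ entries. By Lemma 1 of Laurent & Massart (2000), with probability at least $1-2e^{-t}$,

$$|\mathrm{Tr}(G^\top MG)-\mathrm{Tr}M|\le2\sqrt{t\|M\|\,\mathrm{Tr}(M)/m}+2t\|M\|/m.\tag{3}$$

Let $E$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. Each of the following holds with probability at least $1-e^{-t}$ (Davidson & Szarek, 2001):

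$$\|E\|\le\sqrt a+\sqrt b+\sqrt{2t},\qquad \sigma_{\min}(E)\ge\sqrt a-\sqrt b-\sqrt{2t}.\tag{4}$$

**Differential Privacy.** Two distributions are $(\epsilon,\delta)$-*close* if each gives every event at most $e^\epsilon$ times the probability that the other does, plus $\delta$. An algorithm is $(\epsilon,\delta)$-DP if its outputs are $(\epsilon,\delta)$-close whenever the inputs differ by adding one record. We use basic composition and two further facts.

- Given candidates $\mathcal C$ and a cost of sensitivity one, the exponential mechanism is $\epsilon$-DP. With probability at least $1-\beta$, its cost is within $(2/\epsilon)\log(|\mathcal C|/\beta)$ of the minimum (McSherry & Talwar, 2007).
- Running a $(1,\delta)$-DP algorithm on a sample that keeps each record independently with probability $q$ is $(\log(1+q(e-1)),q\delta)$-DP, and hence $(2q,q\delta)$-DP (Balle et al., 2018).

We also need the following form of adaptive Gaussian composition, proved in Appendix A.

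**Lemma 2.2.** *Let $L\ge1$. Two processes generate transcripts of bounded length. Given the past, the $j$-th item either has the same law in both, or has laws $\mathcal N(\nu_j,I)$ and $\mathcal N(\nu_j',I)$. Suppose that under each process $\sum_j\|\nu_j-\nu_j'\|^2\le1/(8L)$ except with probability $\delta'$. Then the transcripts are $(1,e^{-L}+\delta')$-close.*

**Parameters.** Choose sufficiently large universal constants $C_0,C_1,C_2$, in this order, and set

$$L=\left\lceil C_0\log\frac{NdW}{\alpha\delta}\right\rceil,\qquad m=\lceil C_1L^3r\rceil,\qquad\lambda=C_2L^6\big(\sqrt{rdW}+W\big),$$

$$K=\left\lceil\log_2\frac{16\sqrt W}\alpha\right\rceil,\qquad\gamma=\frac\alpha{10K},\qquad\tau=\frac{4^{-K}}d.$$

Let $T$ be the power of two in $[2W,4W)$. Each of $K$, $1+\log_2T$, $1+\log(2W)$ and $2+\log(1/\tau)$ is at most $L$.

## 3 A STABLE CONVEX PROGRAM AND A STABLE SKETCH

Phase $k$ of the algorithm relaxes the constraints by $\theta_k=\alpha/20+k\gamma$. For $0\le k\le K$ this is at most $0.15\alpha$. Define the relaxed matrices, a penalty $\ell$ and a charge $h$ as follows.

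| | $A_i^k$ | $\ell(a)$ | $h(a)$ |
|---|---|---|---|
| covering | $A_i+\theta_kI$ | $(1-a)_+$ | $0$ |
| packing | $A_i/(1+\theta_k)$ | $(a\log a)_+$ | $(\sqrt a-1)_+$ |

Write $\ell_i^k(X)=\ell(\langle A_i^k,X\rangle)$ and $h_i^k(X)=h(\langle A_i^k,X\rangle)$. In both cases $\ell$ is convex, $h^2\le\ell$, and $0\preceq A_i^k\preceq2WI$.

For a set $S$ of constraints and a center $P\succ0$, define on $\Delta$

$$F_{k,S,P}(X)=\sum_{i\in S}\ell_i^k(X)+\lambda_kD(X\|P),\qquad\lambda_k=2^k\lambda.$$

The next lemma bounds the effect of one constraint on the minimizer and on the charges of all other constraints.

**Lemma 3.1.** *Let $X$ minimize $F_{k,S,P}$ and let $X'$ minimize $F_{k,S\cup\{0\},P}$, where $0\notin S$. Then*

$$\mathcal E:=\lambda_kH(X,X')^2+\sum_{i\in S}\big(h_i^k(X)-h_i^k(X')\big)^2\le\frac{64L^2W}{\lambda_k}\big(1+h_0^k(X')^2\big).$$

*Proof.* We first show that for $a,b\ge0$ and every subgradient $p$ of $\ell$ at $a$,

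$$\ell(b)-\ell(a)-p(b-a)\ge(h(b)-h(a))^2.\tag{5}$$

For covering this is convexity. For packing, $\ell$ is convex and $\ell''(x)=1/x$ for $x>1$. With $\bar a=\max\{a,1\}$ and $\bar b=\max\{b,1\}$, the left side is therefore at least

$$\int_{\bar a}^{\bar b}\frac{\bar b-x}x\,dx=\bar b\log\frac{\bar b}{\bar a}-\bar b+\bar a\ge\big(\sqrt{\bar b}-\sqrt{\bar a}\big)^2.$$

The last step uses $\log u\ge1-1/u$ at $u=(\bar b/\bar a)^{1/2}$.

Write $F=F_{k,S,P}$. The minimizer $X$ is positive definite, because the entropy term has slope $-\infty$ from a singular matrix toward $I/d$, while the penalties are Lipschitz. Hence there are subgradients $p_i$ for which $\sum_ip_iA_i^k+\lambda_k(\log X-\log P)$ is a multiple of $I$.

Expand $F$ around $X$. The linear terms vanish on $\Delta$, and the remainder of the entropy term at $Z$ is $\lambda_kD(Z\|X)$. By (5) and Lemma 2.1(c), every $Z\in\Delta$ satisfies

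$$F(Z)-F(X)\ge\lambda_kH(Z,X)^2+\sum_{i\in S}\big(h_i^k(Z)-h_i^k(X)\big)^2.\tag{6}$$

Take $Z=X'$. Optimality of $X'$ gives $\mathcal E\le\ell(u^2)-\ell(v^2)$, where $u=\langle A_0^k,X\rangle^{1/2}$ and $v=\langle A_0^k,X'\rangle^{1/2}$.

Put $h_0=h_0^k(X')$. For covering, $x\mapsto\ell(x^2)$ is 2-Lipschitz. For packing, $\ell$ is $L$-Lipschitz on $[0,2W]$ and $v\le1+h_0$. In both cases,

$$\mathcal E\le2L(1+h_0)|u-v|+L|u-v|^2.$$

By (2), $|u-v|^2\le2W\mathcal E/\lambda_k$. Since $\lambda_k\ge4LW$, the last term is at most $\mathcal E/2$. Rearranging gives $\mathcal E\le32L^2W(1+h_0)^2/\lambda_k$, which implies the claim. □

The sketch keeps the large eigenvalues and compresses the small ones, with a gradual transition between them. If $r<d$, let

$$\varphi(x)=\frac\pi2\min\{1,(\sqrt m\,x-1)_+\},\qquad f(x)=x\sin\varphi(x),\qquad g(x)=x\cos\varphi(x).$$

If $r=d$, let $f(x)=x$ and $g(x)=0$. For $G\in\mathbb R^{d\times m}$ with independent $\mathcal N(0,1/m)$ entries, define

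$$\mathrm{Sk}_G(X)=\big[\,f(X^{1/2}),\ \ g(X^{1/2})G\,\big]\in\mathbb R^{d\times(d+m)}.$$

**Lemma 3.2.** *Fix $X,X'\in\Delta$ and $k<K$, and let $Y=\mathrm{Sk}_G(X)$.*

*(a) The rank of $Y$ is at most $2m$.*

*(b) With probability at least $1-2e^{-L}$, we have $\|Y-\mathrm{Sk}_G(X')\|_F^2\le55H(X,X')^2$.*

*(c) With probability at least $1-2(N+1)e^{-L}$, we have $\|Y\|_F\ge0.9$, and $Z=YY^\top/\|Y\|_F^2$ satisfies $\ell_i^{k+1}(Z)\le\ell_i^k(X)$ for all $i$.*

*Proof.* (a) If $r=d$, then $d\le m$. Otherwise $f(X^{1/2})$ has rank at most $m$, since at most $m$ eigenvalues of $X$ exceed $1/m$.

(b) The squared speed of the curve $(f,g)$ is at most $1+\pi^2\le11$. Apply (3) to $M=(g(X^{1/2})-g(X'^{1/2}))^2$. Since $m\ge L$, it gives $\mathrm{Tr}(G^\top MG)\le5\,\mathrm{Tr}M$. Now use Lemma 2.1(a).

(c) If $r=d$, then $YY^\top=X$ and the claim is immediate. Otherwise fix $0\preceq A\preceq WI$, and put $a=\langle A,X\rangle$ and $M=g(X^{1/2})Ag(X^{1/2})$. Since $f(x)^2+g(x)^2=x^2$,

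$$\langle A,YY^\top\rangle-a=\mathrm{Tr}(G^\top MG)-\mathrm{Tr}M.$$

We have $\mathrm{Tr}M\le a$. Also $\|M\|\le\min\{a,4W/m\}$, because $0\le g\le2/\sqrt m$ on $[0,\infty)$. Whether $r=1/\alpha^2$ or $r=\sqrt W/\alpha$,

$$\frac Lm\min\left\{1,\frac{4W}m\right\}\le\frac{4\alpha^2}{C_1L^2}\le\frac{400\gamma^2}{C_1}.$$

Thus (3) gives $|\langle A,YY^\top\rangle-a|\le(\gamma/10)\max\{1,a\}$, except with probability $2e^{-L}$.

Apply this to $I$ and to every $A_i$. Then $|\|Y\|_F^2-1|\le\gamma/10$. The values $a=\langle A_i,X\rangle$ and $a'=\langle A_i,Z\rangle$ consequently satisfy $|a'-a|\le(\gamma/4)\max\{1,a\}$.

For covering, this gives $a'+\theta_{k+1}\ge\min\{1,a+\theta_k\}$. For packing, it gives $a'/(1+\theta_{k+1})\le\max\{1,a/(1+\theta_k)\}$. In neither case does the penalty increase. □

## 4 A PRIVATE SOLVER VIA LOCALIZATION AND FILTERING

### 4.1 Algorithm

We first treat $\epsilon=1$. A *dyadic interval* is a subset of $\{1,\dots,T\}$ of the form $\{(j-1)2^l+1,\dots,j2^l\}$.

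---

**Algorithm 1** Localized Square-Root Perturbation

1. Let $S$ contain all constraints, and let $P_0=I/d$.
2. **For** $k=0,\dots,K-1$:
   - **For** $t=1,\dots,T$:
     - Let $X_t$ minimize $F_{k,S,P_k}$ over $\Delta$.
     - For each $i\in S$ and each dyadic interval $J$ ending at $t$, draw a fresh $\zeta\sim\mathcal N(0,1)$ and form the counter
       $$z_{i,J}=\Big(\frac1T\sum_{u\in J}h_i^k(X_u)^2\Big)^{1/2}+\zeta.$$
     - Permanently remove from $S$ every $i$ with a counter above $3\sqrt L$.
   - Let $\overline X_k=\frac1T\sum_tX_t$ and $Y_k=\mathrm{Sk}_{G_k}(\overline X_k)$, with a fresh $G_k$.
   - Let $\sigma_k=2^{-k}/(100\sqrt{md})$, and draw a standard Gaussian matrix $E_k$.
   - Obtain $\widehat Y_k$ from $Y_k+\sigma_kE_k$ by keeping its $\min\{d,2m\}$ largest singular values.
   - Let $\widehat X_k=\widehat Y_k\widehat Y_k^\top/\|\widehat Y_k\|_F^2$ and $P_{k+1}=\widehat X_k+\tau I$.
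3. **Output** $\widehat X_{K-1}$.

---

### 4.2 Analysis

**Lemma 4.1.** *Algorithm 1 is $(1,\delta)$-DP.*

*Proof.* Compare a run without record $0$ to a run with it, and mark the latter by primes. There are at most $2KT$ noise values for the counters of record $0$. Except with probability $4KTe^{-2L}$, all have magnitude at most $2\sqrt L$. Fix any such values.

Let the transcript consist of the counters of all *other* records, the matrices $G_k$, and the matrices $Y_k/\sigma_k+E_k$. It determines the output.

A prefix of the transcript determines the current center and the surviving records other than $0$, identically in both runs. With the fixed noise values, it also determines whether record $0$ survives. Hence it determines both $X_t$ and $X_t'$. We bound the squared differences of the Gaussian means along a common transcript.

*The budget of record $0$.* Fix a phase $k$. Let $t^*$ be the last step whose program includes record $0$, with $t^*=0$ if there is none. Record $0$ passed every test ending before $t^*$. Each such interval $J$ therefore satisfies

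$$\frac1T\sum_{u\in J}h_0^k(X_u')^2\le25L.$$

The steps before $t^*$ split into at most $L$ dyadic intervals, and step $t^*$ contributes at most $2W/T\le1$. Hence

$$\frac1T\sum_{t\le t^*}\big(1+h_0^k(X_t')^2\big)\le27L^2.$$

For $t>t^*$ the two programs coincide. Let $S_t$ be the set of common records in the program at step $t$, and let $\Gamma=1728L^4W$. Lemma 3.1 gives

$$\frac1T\sum_{t=1}^T\Big[\lambda_kH(X_t,X_t')^2+\sum_{i\in S_t}\big(h_i^k(X_t)-h_i^k(X_t')\big)^2\Big]\le\frac\Gamma{\lambda_k}.\tag{7}$$

*The counters.* By the triangle inequality, the squared difference between the two means of $z_{i,J}$ is at most

$$\frac1T\sum_{u\in J}\big(h_i^k(X_u)-h_i^k(X_u')\big)^2.$$

If this counter is formed, then $i\in S_u$ for all $u\in J$. Each step lies in at most $L$ dyadic intervals. By (7), the counters of all phases contribute at most

$$\sum_k\frac{L\Gamma}{\lambda_k}\le\frac{2L\Gamma}\lambda\le\frac1{16L}.$$

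*The sketches.* Apply Lemma 2.1(b) to $T^{-1/2}[X_1^{1/2},\dots,X_T^{1/2}]$ and its primed version. With (7), this gives $H(\overline X_k,\overline X_k')^2\le2\Gamma/\lambda_k^2$.

Both averages are determined before $G_k$ is drawn. So in either run, Lemma 3.2(b) applies in all phases except with probability $2Ke^{-L}$. The sketches then contribute at most

$$\sum_k\frac{110\,\Gamma}{\lambda_k^2\sigma_k^2}=O\left(\frac{C_1L^8\,rdW}{\lambda^2}\right)\le\frac1{16L}.$$

By Lemma 2.2, the transcripts are $(1,(2K+1)e^{-L})$-close. Averaging over the noise of record $0$ adds at most $4eKTe^{-2L}$ to the second parameter. The total is at most $\delta$ by the choice of $C_0$. □

**Lemma 4.2.** *On an admissible instance, the expected number of constraints violated by the output of Algorithm 1 is at most $s_0=160\lambda L/\alpha+1$.*

*Proof.* By a union bound, the following hold together with probability at least $1-1/N$:

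- Every counter noise has magnitude at most $2\sqrt L$.
- The conclusion of Lemma 3.2(c) holds for every $\overline X_k$.
- For every $k$, $\|E_k\|\le4\sqrt{d+m}$. This uses (4) and $m\ge L$.

The complementary event contributes at most one to the expectation, so assume that all three hold. Put $Z_0=X^*$ and $Z_{k+1}=Y_kY_k^\top/\|Y_k\|_F^2$.

*The center is close to $Z_k$.* The truncated singular value decomposition is a best approximation in spectral norm, and $Y_k$ has rank at most $2m$. Hence $\|\widehat Y_k-Y_k\|\le2\sigma_k\|E_k\|$. This difference has rank at most $\min\{d,4m\}$, so

$$\|\widehat Y_k-Y_k\|_F\le8\sigma_k\sqrt{\min\{d,4m\}(d+m)}\le8\sigma_k\sqrt{5md}\le0.18\cdot2^{-k}.$$

After both matrices are scaled to unit Frobenius norm, their distance is at most $2\|\widehat Y_k-Y_k\|_F/\|Y_k\|_F\le0.4\cdot2^{-k}$. Lemma 2.1(b) yields

$$H(Z_{k+1},\widehat X_k)\le2^{-k}.\tag{8}$$

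Also $H(\widehat X_k,P_{k+1})\le\sqrt{d\tau}=2^{-K}$. By Lemma 2.1(c),

$$D(Z_k\|P_k)\le16L\,4^{-k}$$

for $k\ge1$. The same bound holds for $k=0$, since $D(X^*\|I/d)\le\log d$.

*The total penalty stays small.* Let $\mathcal L_k$ be the sum of $\ell_i^k(Z_k)$ over the records that survive the first $k$ phases. Admissibility gives $\mathcal L_0=0$. At each step of phase $k$, comparing $X_t$ with $Z_k$ shows that the current set $S$ satisfies

$$\sum_{i\in S}\ell_i^k(X_t)\le\mathcal L_k+16\lambda L\,2^{-k}.\tag{9}$$

Restrict the sum to the records that survive the phase, and average over $t$. Convexity and Lemma 3.2(c) give $\mathcal L_{k+1}\le\mathcal L_k+16\lambda L2^{-k}$. Therefore $\mathcal L_K$ and every right side of (9) are at most $32\lambda L$.

*Counting violations.* A record removed in phase $k$ has $\frac1T\sum_th_i^k(X_t)^2>L$, where the sum runs over the steps in which it took part. By (9) and $h^2\le\ell$, each phase removes at most $32\lambda$ records. In total at most $32\lambda L$ are removed.

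At most $128\lambda L/\alpha$ survivors have $\ell_i^K(Z_K)>\alpha/4$. Every other survivor is satisfied by $Z_K$ to within $\alpha/2$, because $\theta_K=0.15\alpha$ and $a\log a\ge a-1$. By (8), $H(Z_K,\widehat X_{K-1})\le\alpha/(8\sqrt W)$. By (2), the output violates none of these constraints. □

**Remark 4.1 (Inexact minimization).** It suffices to solve each program deterministically to additive error $1/\lambda_K$, which the ellipsoid method does in polynomial time. By (6), the vector $(\sqrt{\lambda_k}X^{1/2},(h_i^k(X))_i)$ is then within $\lambda_K^{-1/2}$ of its exact value. Thus Lemma 3.1 holds with a larger constant, and (9) gains a term $1/\lambda_K$. Only constants change. We count real arithmetic operations and assume exact Gaussian samples.

## 5 PROOF OF THEOREM 1.1

*Proof.* We may assume $\delta\le1/N$. Let $R=\lceil\log_2(2/\beta)\rceil$ and $q=\epsilon/(4R)$. Run Algorithm 1 on $R$ independent samples, each of which keeps every record with probability $q$. Select one of the outputs by the exponential mechanism with parameter $\epsilon/2$, using the number of violations in the full instance as the cost. Return $V$ times the selected matrix.

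Each run is $(2q,q\delta)$-DP, so the whole procedure is $(\epsilon,\delta)$-DP. It solves $RKT=\widetilde O(W)$ convex programs. The output has trace $V$, which gives the objective guarantee by (1).

Consider one run with sample $\mathcal S$, and let $\mathcal V_i$ be the event that its output violates constraint $i$. Conditioning on the rest of the sample and applying Lemma 4.1 gives

$$\Pr[\mathcal V_i\mid i\notin\mathcal S]\le e\Pr[\mathcal V_i\mid i\in\mathcal S]+\delta.$$

Every sample is admissible, so Lemma 4.2 gives

$$\sum_i\Pr[\mathcal V_i]\le\frac eq\sum_i\Pr[\mathcal V_i,\ i\in\mathcal S]+N\delta\le\frac{es_0}q+1.$$

By Markov's inequality and independence, with probability at least $1-\beta/2$ some run has at most $2(es_0/q+1)$ violations. Except with probability $\beta/2$, selection adds at most $(4/\epsilon)\log(2R/\beta)$. Hence

$$s=O\left(\frac{(\sqrt{rdW}+W)\,L^7\log(2/\beta)}{\alpha\epsilon}\right).\qquad\square$$

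**Remark 5.1 (Mixed programs).** The proofs allow each record to use either row of the table in Section 3. The same bound therefore holds for mixed packing–covering systems that are feasible at a public trace $V$.

**Remark 5.2 (Covering at any width).** For covering, discard the rescaled constraints with $\|A_i\|>2d/\alpha$, solve the rest, and add $\alpha I/(2d)$ before multiplying by $V$. This satisfies all discarded constraints, and the trace is $(1+\alpha/2)V\le(1+\alpha)\mathsf{OPT}$. Thus $s=\widetilde O(d/(\alpha^{5/2}\epsilon))$ is attainable in polynomial time at any width.

## 6 PROOF OF THEOREM 1.2

*Proof of (a).* Define the parameters with $\delta=1/2$, and apply Lemma 3.2 to $X^*$ with $k=0$. It shows that some $Z\in\Delta$ of rank at most $2m$ satisfies every constraint to within $\theta_1\le\alpha/2$.

The unit Frobenius sphere of $\mathbb R^{d\times2m}$ has an $\alpha/(8\sqrt W)$-net of size at most $(24\sqrt W/\alpha)^{2md}$, which does not depend on the data. By (2), some point $Y$ of the net gives a matrix $YY^\top$ with no violations. The exponential mechanism over the net therefore achieves $s=\widetilde O(rd/\epsilon)$. □

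*Proof of (b).* Take $V=1$ and $\Lambda_{\max}=W$. Let $\chi=1$ for covering and $\chi=-1$ for packing. Fix a small constant $c_0$, and then take $c$ small and $d_0$ large. In particular $\beta,\delta\le c_0$.

Let $n=\lceil(s+1)/c_0\rceil$. If $n\ge N$, the claim holds, so assume $n+1\le N$. Set

$$\mu=2400\alpha\le\frac1{160},\qquad\rho=\left\lfloor\min\left\{\frac d{100},\frac{\sqrt W}\mu,\frac1{\mu^2}\right\}\right\rfloor,\qquad p=d-\rho,$$

$$t=\log\frac{4N}{c_0},\qquad k=\left\lceil\frac{10^4t}{\mu^2\rho}\right\rceil,\qquad\sigma^2=\min\left\{1,\frac{Wk}d\right\}.$$

Then $\rho=\Theta(r)$, $k\ge t$, $\rho/k\le W$ and $\mu^2k=\Theta(t/\rho)$.

**The instance.** Draw $U\in\mathbb R^{p\times\rho}$ with independent $\mathcal N(0,1/p)$ entries. For $i\le n$ and $j\le k$, draw independent standard Gaussian vectors $x_{ij}\in\mathbb R^\rho$ and $\xi_{ij}\in\mathbb R^p$. Define

$$z_{ij}=\begin{pmatrix}x_{ij}\\\mu Ux_{ij}+\sigma\xi_{ij}\end{pmatrix},\qquad\widehat\Sigma_i=\frac1k\sum_jz_{ij}z_{ij}^\top,\qquad\Sigma_0=\begin{pmatrix}I&0\\0&\sigma^2I\end{pmatrix},$$

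$$A_i=I+\frac1{100}\Big(\widehat\Sigma_i-\Sigma_0-\frac{\chi\mu}4I\Big)\succeq0.$$

The input is $I,A_1,\dots,A_n$, where any $A_i$ of norm above $W$ is replaced by $I$.

For $X\in\Delta$ put $Q_i(X)=\chi\langle\widehat\Sigma_i-\Sigma_0,X\rangle$. Then

$$\langle A_i,X\rangle=1+\frac\chi{100}\Big(Q_i(X)-\frac\mu4\Big).\tag{10}$$

In both problems, constraint $i$ thus reads $Q_i(X)\ge\mu/4$. Partition $X$ into blocks of sizes $\rho$ and $p$. Given $U$, let $\Sigma$ be the covariance of $z_{ij}$. For fixed $X$, the conditional mean and variance of $Q_i(X)$ are

$$\overline Q(X)=2\chi\mu\langle U,X_{21}\rangle+\chi\mu^2\langle UU^\top,X_{22}\rangle,\qquad v(X)^2=\frac2k\mathrm{Tr}(\Sigma X\Sigma X).\tag{11}$$

**Step 1: the instance has $\mathsf{OPT}=1$.** Call $U$ *good* if its singular values lie in $[1/2,2]$. By (4), this has probability at least $1-c_0$, and $\mathbb E\|U\|^2=O(1)$. Fix a good $U$, so that $\|\Sigma\|\le2$.

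By (4), except with probability $2e^{-t}$, the matrices with columns $x_{ij}/\sqrt k$ and $\sigma\xi_{ij}/\sqrt k$ both have norm at most $3\sqrt W$. In that case $\|\widehat\Sigma_i\|\le40W$, and so $\|A_i\|\le W$.

Let $O=U(U^\top U)^{-1/2}$ and

$$X^*=\frac1{2\rho}\begin{pmatrix}I\\\chi O\end{pmatrix}\begin{pmatrix}I\\\chi O\end{pmatrix}^{\!\top}\in\Delta.$$

By (11), $\overline Q(X^*)\ge\mu/2-2\mu^2\ge3\mu/8$. The matrix $\Sigma^{1/2}X^*\Sigma^{1/2}$ has trace at most $2$ and norm at most $2/\rho$. By (3), except with probability $2e^{-t}$,

$$|Q_i(X^*)-\overline Q(X^*)|\le4\sqrt{\frac t{k\rho}}+\frac{4t}{k\rho}\le\frac\mu8.$$

So with probability at least $1-2c_0$, no matrix is replaced and $X^*$ is feasible. The constraint $I$ then forces $\mathsf{OPT}=1$.

**Step 2: the output satisfies fresh constraints.** Let $X$ be the output of the algorithm divided by its trace. Take $X=I/d$ if the output is zero or not PSD.

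When the event of Step 1 holds and the algorithm succeeds, $X$ satisfies all but $s$ constraints to within $3\alpha$. By (10), these constraints have $Q_i(X)\ge\mu/8$. Therefore

$$\frac1n\sum_i\Pr[Q_i(X)<\mu/8]\le\frac sn+3c_0\le4c_0.$$

Let $Q$ be the function of a fresh record drawn with the same $U$. Replacing record $i$ in the input by an independent copy amounts to one deletion and one addition. After the replacement, $Q_i$ is fresh for the output. Privacy gives

$$\Pr[Q(X)<\mu/8]\le4e^2c_0+(1+e)\delta\le34c_0.$$

By Markov's inequality, with probability at least $1-10^4c_0$ the matrix $U$ is good and

$$\Pr[Q(X)<\mu/8\mid U,X]<1/256.\tag{12}$$

**Step 3: extracting an estimate of $U$.** Fix such a pair $(U,X)$ and write $v=v(X)>0$. The variable $\omega=Q(X)-\overline Q(X)$ is a weighted sum of independent centered chi-squared variables, so $\mathbb E\omega^4\le15v^4$. Hölder's inequality gives

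$$\mathbb E(-\omega)_+=\tfrac12\mathbb E|\omega|\ge\frac v{2\sqrt{15}}\ge\frac v8.$$

By Cauchy–Schwarz, $\Pr[\omega\le-v/16]\ge1/256$. Comparing with (12), we obtain

$$\overline Q(X)-v/16\ge\mu/8.$$

Write $X=FF^\top$, where $F$ has row blocks $F_1,F_2$. Then $X_{21}=F_2F_1^\top$ and $\|X_{21}\|_*\le1/2$. By (11), $\overline Q(X)\le3\mu$. It follows that

$$\chi\langle U,X_{21}\rangle\ge\frac1{16}-2\mu\ge\frac1{20},\qquad v\le48\mu.$$

Let $M=\binom{I}{\mu U}$. Since $\Sigma\succeq MM^\top$, we have $v^2\ge(2/k)\|M^\top XM\|_F^2$. Also $\|M^\top XM-X_{11}\|_F\le2\mu+4\mu^2\le3\mu$. Hence $\|X_{11}\|_F\le40\mu\sqrt k$.

Put $b=3200^2\mu^2k$. For any output $X$, let $\Pi$ project onto the eigenvectors of $X_{11}$ with eigenvalue at most $b$, and define $B=\chi X_{21}\Pi$. This is a function of $X$ alone, and it always satisfies

$$\|B\|_F\le\|F_2\|_F\|F_1^\top\Pi\|\le\sqrt b,\qquad\|B\|_*\le1.$$

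For the pair fixed above, the eigenvalues of $X_{11}$ exceeding $b$ sum to at most $\|X_{11}\|_F^2/b\le1/6400$. Thus $\|X_{21}(I-\Pi)\|_*\le1/80$, and $\langle U,B\rangle\ge1/40$.

All remaining pairs have total probability at most $10^4c_0$ and satisfy $|\langle U,B\rangle|\le\|U\|$. By Cauchy–Schwarz they contribute $O(\sqrt{c_0})$ in absolute value to the expectation. For small $c_0$,

$$\mathbb E\langle U,B\rangle\ge1/80.\tag{13}$$

**Step 4: fingerprinting.** The gradient in $U$ of the joint log-density of $U$ and the vectors $z_{ij}$ is

$$-pU+\sum_i\Phi_i,\qquad\Phi_i=\frac\mu\sigma\sum_j\xi_{ij}x_{ij}^\top.$$

Given the vectors $z_{ij}$, the law of $U$ is Gaussian, this gradient has mean zero, and $B$ is independent of $U$. Hence

$$p\,\mathbb E\langle U,B\rangle=\sum_i\mathbb E\langle\Phi_i,B\rangle.\tag{14}$$

Let $B_i$ be computed in the same way as $B$, from a run without record $i$. Condition on $U$ and all records. Integrating the privacy inequality over the positive and negative tails of $\langle\Phi_i,B\rangle$, and then removing the conditioning, gives

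$$\mathbb E\langle\Phi_i,B\rangle\le\mathbb E\langle\Phi_i,B_i\rangle+2\epsilon\,\mathbb E|\langle\Phi_i,B_i\rangle|+2\delta\sqrt b\;\mathbb E\|\Phi_i\|_F.$$

The matrix $\Phi_i$ is independent of $B_i$. Its entries are centered and uncorrelated, with variance $k\mu^2/\sigma^2$. The right side is therefore at most

$$(2\epsilon+2\delta d)\frac{\mu\sqrt{kb}}\sigma\le\frac{12800\,\epsilon\mu^2k}\sigma.$$

Combine this with (13) and (14). Since $\mu^2k=\Theta(t/\rho)$ and $\sigma^2\ge\min\{1,W/(\mu^2\rho d)\}$,

$$n=\Omega\left(\frac{\rho d\sigma}{\epsilon t}\right)=\Omega\left(\frac{\min\{\rho d,\ \sqrt{\rho dW}/\mu\}}{\epsilon\log N}\right)=\Omega\left(\frac\Psi{\epsilon\log N}\right).$$

As $n=O(s+1)$, the theorem follows. □

## A MISSING PROOFS FROM SECTION 2

*Proof of Lemma 2.1.* Let symmetric matrices $M,M'$ have orthonormal eigenpairs $(x_j,u_j)$ and $(y_l,v_l)$, and put $w_{jl}=\langle u_j,v_l\rangle^2$. For every function $f$,

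$$\|f(M)-f(M')\|_F^2=\sum_{j,l}w_{jl}\big(f(x_j)-f(y_l)\big)^2.$$

Applying this to $f$, to $g$ and to the identity proves (a).

For (b), apply (a) with $f(x)=|x|$ and $g=0$ to $\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$ and its primed version. The upper left block of the absolute value of this matrix is $(YY^\top)^{1/2}$.

For (c), take $M=X$ and $M'=P$. Then

$$D(X\|P)=\sum_{j,l}w_{jl}\,y_l\,\phi\big(\sqrt{x_j/y_l}\big),\qquad H(X,P)^2=\sum_{j,l}w_{jl}\,y_l\big(\sqrt{x_j/y_l}-1\big)^2,$$

where $\phi(u)=2u^2\log u-u^2+1$. The inequality $\log u\ge1-1/u$ gives $\phi(u)\ge(u-1)^2$. Moreover $\phi(1)=\phi'(1)=0$, and $\phi''(u)=4+4\log u\le4+2\log(1/\tau)$ for $0<u\le\tau^{-1/2}$. Taylor's theorem gives the upper bound. □

*Proof of Lemma 2.2.* Under either process, the log-likelihood ratio against the other is $Q/2+M$. Here $Q=\sum_j\|\nu_j-\nu_j'\|^2$ and $M=\sum_j\langle\nu_j-\nu_j',g_j\rangle$, where each $g_j$ is standard Gaussian given the past.

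Successive conditioning gives $\mathbb E\exp(4LM-8L^2Q)=1$. By Markov's inequality,

$$\Pr[M>1/2,\ Q\le1/(8L)]\le e^{-L}.$$

Thus the log-likelihood ratio is at most $1$ except with probability $e^{-L}+\delta'$. This holds in both directions, which proves the lemma. □
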